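# Multi-armed bandits on implicit convex bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Taxonomy MAB problem, a bandit algorithm receives a tree-based classification of the arms and no numerical information about their similarity. The existing guarantees are stated in terms of covering numbers, which can be exponential in the dimension of the space that the tree describes. We study what the tree is worth when this space is high-dimensional and convex. The categories are convex cells of an unknown body in $\mathbb{R}^n$, the arms are sufficiently small cells of equal volume up to a factor of 2, and the payoff is an unknown concave function. The algorithm sees only the tree.

Suppose the depth and the degree of the tree are at most $k\le e^n$, and let $D=\sqrt{n\log k}$. We give an algorithm with regret $O(D)\,T^{1-\Omega(1/D)}$, which does not need to know $n$. We also prove a lower bound of $\Omega(T^{1-7/D})$, even for linear payoffs, provided that $C\,n\log(nT)\le k\le e^{n/12}$ for an absolute constant $C$. In this range the dimension that governs the regret exponent is therefore $\Theta(\sqrt{n\log k})$. The upper bound follows from a general condition on the variance of payoffs in subtrees, which also covers discrete concave payoffs.

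## 1 Introduction

In a multi-armed bandit (MAB) problem, an algorithm repeatedly picks one of several alternatives ("*arms*") and collects a random payoff. Its *regret* is the expected shortfall relative to always playing the best arm. When there are far more arms than rounds, small regret requires some structure through which one arm is informative about the others.

In the *Lipschitz MAB problem* [17, 7] this structure is a known metric. Slivkins [24] pointed out that applications such as advertising and Monte-Carlo planning tend to supply only a *taxonomy*: a tree whose leaves are the arms. He showed that the numerical information can be learned along the way, provided that random sampling exposes the spread of payoffs in the subtrees that contain an optimal arm. This property is measured by a parameter called *quality*. His regret bound is essentially $c^{1/(d_z+2)}\,T^{1-1/(d_z+2)}$, where the $\delta$-optimal arms can be covered by $c\,\delta^{-d_z}$ subtrees of nearly constant payoff. He asked whether low regret is possible for non-trivial families of instances with low quality, and whether other implicit structures can be handled.

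Later work removed several restrictions. Bull [8] repaired a gap in the analysis and combined several trees. The algorithms in [12, 4] need no quality assumption if the goal is only to find a good arm, whereas for cumulative regret adaptation has a price [19, 13]. Recent work also treats trees with given similarity bounds [10], and builds better trees when the arms have known coordinates [27, 26].

The guarantees in [17, 7, 24, 8, 12, 4] share one feature: they pay for every near-optimal cell. If the taxonomy describes an $n$-dimensional space, then even for linear payoffs $c$ can be $2^n$ and $d_z$ can be $n-1$. For general Lipschitz payoffs such costs are unavoidable. The classical way around them is convexity: for Lipschitz concave payoffs on a known convex body, regret $\mathrm{poly}(n,\log T)\sqrt T$ is achievable [1]. However, algorithms for convex bandits move along lines and compute with coordinates, and a taxonomy offers neither.

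This leads to the high-dimensional version of the question in [24]: ***can an algorithm benefit from convexity when the geometry is implicit?*** We assume that the taxonomy was obtained by recursively cutting a convex body in $\mathbb{R}^n$ into convex cells, that the arms are small cells of roughly equal volume, and that the payoff is concave. The body, the cuts and the dimension are all hidden.

We show that the benefit is a square root in the dimension. If the depth and the degree are at most $k\le e^n$, the regret exponent can be brought down to $1-\Omega(1/\sqrt{n\log k})$. This is optimal up to the constant when $C\,n\log(nT)\le k\le e^{n/12}$. To our knowledge, neither a sublinear dependence on $n$ nor a lower bound growing with $n$ was known for trees of small depth and degree.

Our algorithm uses known ingredients. These are the reduction from sampling to counting [14], Knuth's importance-sampling estimator on trees [18], and annealing in roughly $\sqrt n$ phases [20, 15, 25, 5]. Annealing normally relies on a random walk to produce samples at each temperature, and here there is no geometry in which to walk. We replace the walk with recursion: sums over a subtree at one temperature are estimated from samples at the previous temperature, which in turn come from sums over smaller subtrees. Nested sampling procedures appear in [9, 22]. The lower bound uses a chain in which each stage hides the next, an idea due to Nemirovski [23]. Our construction makes an algorithm solve the earlier stages again for every look at a later one. The exponent $\sqrt{n\log k}$ has the same form as in the subexponential bounds for linear programming [16, 21], although we know of no formal connection.

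### 1.1 Preliminaries

An instance of *Taxonomy MAB* is a triple $\mathcal I=(X,\mathcal T,\mu)$. Here $\mathcal T$ is a finite rooted tree with leaf set $X$, and $\mu:X\to[0,1]$. Playing arm $x$ yields an independent sample in $[0,1]$ with mean $\mu(x)$. The algorithm knows $\mathcal T$ and the time horizon $T\ge2$. Let $\Delta(x)=\max_X\mu-\mu(x)$. The regret is
$$R(T)=\mathbb E\Big[\sum_{t=1}^T\Delta(x_t)\Big].$$

We write $X(v)$ for the set of leaves below node $v$. Throughout, $k\ge 3$ is an upper bound on both the depth and the degree of $\mathcal T$. Logarithms are natural, and asymptotic notation hides absolute constants only.

**Definition 1.1** (convex instance). An instance is *convex, with dimension $n$ and resolution $\rho$*, if there are convex bodies $\mathtt{cell}(v)\subset\mathbb R^n$, one for each node, and a concave function $f$ on the cell of the root, such that:

- the cells of the children of each internal node $v$ have disjoint interiors, and their union is $\mathtt{cell}(v)$;
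- the cells of any two leaves have the same volume up to a factor of 2;
- $|f-\mu(x)|\le\rho$ on $\mathtt{cell}(x)$, for each leaf $x$.

The cells can be arbitrarily thin, and $f$ need not be Lipschitz. None of $n$, $\rho$, $f$ and $\mathtt{cell}(\cdot)$ is revealed to the algorithm.

## 2 Statement of results

Our algorithm, `TaxonomyAnneal`, takes only $\mathcal T$ and $T$ as inputs.

**Theorem 2.1** (Upper bound). *Consider a convex instance with dimension $n\ge\log k$ and resolution $\rho$. Let $D=\sqrt{n\log k}$. Then* `TaxonomyAnneal` *has regret*
$$R(T)\le O(D)\;T^{1-\Omega(1/D)}+O(n\rho\,T).$$

The second term accounts for the size of the leaf cells and for deviations from concavity. It is at most a constant if $\rho\le 1/(nT)$.

**Theorem 2.2** (Lower bound). *Fix integers $g\ge2$, $n\ge12\log g$ and $T\ge2$, and let $\rho\in(0,1)$. There is a taxonomy of degree $g$ and depth $O(n\log(T/\rho))$ with the following property. For every algorithm, some convex instance on this taxonomy, with dimension $n$, resolution $\rho$ and a linear function $f$, has*
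$$R(T)\ge\tfrac1{200}\;T^{1-7/\sqrt{n\log g}}.$$
*This holds even if the payoffs are observed without noise.*

Taking $g=k$, we obtain the exponent up to constants.

**Corollary 2.3** (Main result). *There is an absolute constant $C$ such that the following holds whenever $C\,n\log(nT)\le k\le e^{n/12}$. Consider the convex instances with dimension $n$, resolution $1/(nT)$, and depth and degree at most $k$. Their minimax regret $R^*(T)$ satisfies*
$$\Omega\big(T^{1-7/D}\big)\le R^*(T)\le O(D)\;T^{1-\Omega(1/D)},\qquad D=\sqrt{n\log k}.$$

Convexity enters the upper bound through one parameter, which is defined for every instance. For a node $v$ and $b\ge0$, let
$$Z_v(b)=\sum_{x\in X(v)}e^{b\mu(x)},\qquad Q_{v,b}(x)=e^{b\mu(x)}/Z_v(b)\quad\text{for }x\in X(v).$$
Write $\mathbb E_{v,b}$ and $\mathrm{Var}_{v,b}$ for the mean and variance under $Q_{v,b}$. The first two derivatives of $\log Z_v(b)$ are $\mathbb E_{v,b}[\mu]$ and $\mathrm{Var}_{v,b}[\mu]$.

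**Definition 2.4.** The *annealing dimension* $\mathtt{AnnDim}(\mathcal I,\rho)$ is the smallest $d$ such that, for every node $v$ and every $b>0$ with $b\rho\le1$,
$$\mathrm{Var}_{v,b}[\mu]\le d/b^2\qquad\text{and}\qquad\max_{X(v)}\mu-\mathbb E_{v,b}[\mu]\le d/b.\tag{1}$$

If $\rho=0$, the second inequality follows by integrating the first over $[b,\infty)$. Like quality, the annealing dimension limits how well good arms can hide in a subtree. Quality asks that a constant fraction of the range of payoffs be visible from random samples. Condition (1) asks that samples from $Q_{v,b}$ be informative about $Q_{v,b'}$ for $b'$ slightly larger than $b$.

**Theorem 2.5** (General bound). *Consider any instance $\mathcal I$, any $\rho\ge0$, and any $d\ge\max(\mathtt{AnnDim}(\mathcal I,\rho),\log k)$. Let $D=\sqrt{d\log k}$. Then* `TaxonomyAnneal` *has regret*
$$R(T)\le O(D)\;T^{1-\Omega(1/D)}+O(d\rho\,T).\tag{2}$$

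Theorem 2.1 follows because convex instances have annealing dimension at most $60n$ (Lemma 5.1).

For a discrete example, let the arms be slates of $r$ out of $N\ge3$ items. The function $\mu$ is a *valuated matroid* if for all $A,B\in X$ and $i\in A\setminus B$ there is $j\in B\setminus A$ such that $A-i+j$ and $B+i-j$ are arms and
$$\mu(A)+\mu(B)\le\mu(A-i+j)+\mu(B+i-j).$$
This is a standard discrete analogue of concavity. It includes additive payoffs on the bases of any matroid.

**Corollary 2.6.** *Suppose $\mu$ is a valuated matroid, and each internal node splits its slates in two according to whether they contain some item. Then* (2) *holds with $\rho=0$ and $D=O(\sqrt r\,\log^{3/2}N)$. The algorithm is not told which item is used at a node, nor which branch contains it.*

**Discussion.** To compare with [24], let the tree bisect the coordinates of $[0,1]^n$ cyclically, $\ell\ge2$ times each. Let $\mu(x)$ be the value of $f$ at the center of $\mathtt{cell}(x)$.

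Suppose $f$ is the average of the coordinates. Payoffs vary by at least $1/4$ in each subtree of depth $n$, so the multiplier $c$ is at least $2^n$. The bound in [24] is then vacuous for $T\le2^n$, and so is the corresponding bound for a known metric. The quality is $2^{-\Omega(n)}$, because a subtree of depth $j\le n$ has mean payoff within $j/(4n)$ of $1/2$. Yet for $\ell=\lceil2\log_2n\rceil$, Theorem 2.1 gives vanishing average regret at $T=\exp(O(\sqrt n\log^{3/2}n))$. Thus convex instances answer the question in [24] about low quality. If instead $f$ is the first coordinate, the covering numbers are at least $\delta^{-(n-1)}$ down to the scale of the leaves, so the two bounds differ in the exponent as well.

Theorem 2.2 holds for every $T$, on trees whose depth is logarithmic in $T/\rho$. Hence the loss is not a start-up cost. Even on binary trees, no bound of the form $F(n)\cdot\mathrm{polylog}|X|\cdot T^{\gamma}$ is possible with $\gamma<1-7/\sqrt{n\log2}$, for any function $F$. In particular, an algorithm cannot perform as if it were given the geometry.

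Our results do not subsume those of [24]. Condition (1) involves every subtree, and when the zooming dimension $d_z$ is small the exponent in [24] is better.

## 3 Main algorithm

We first describe two mutually recursive procedures. They have a *cooling rate* $\alpha\in(0,1]$, which defines the inverse temperatures
$$b_0=0,\qquad b_{j}=(1+\alpha)\,b_{j-1}+1=\frac{(1+\alpha)^j-1}{\alpha}.$$
They also use the quantities
$$M=\lceil128\,e^4k^3\rceil,\qquad\delta=\frac1{16Mk^2},\qquad G=\text{the least odd integer}\ \ge8\log(1/\delta).$$
Every call uses fresh randomness and fresh plays.

The procedure $\mathtt{Descend}(v,j)$ samples approximately from $Q_{v,b_j}$. It starts at $v$ and repeats the following steps until it reaches a leaf $x$.

- (D1) Call $\mathtt{Estimate}(u,j)$ for each child $u$ of the current node.
- (D2) Move to a random child, with probabilities proportional to these estimates.

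It returns $x$ together with the product $p$ of the probabilities of the moves it made.

The procedure $\mathtt{Estimate}(v,j)$ returns a positive estimate of $Z_v(b_j)$.

- (E1) If $j=0$, return $|X(v)|$.
- (E2) If $j\ge1$ and $v$ is a leaf, play it $\lceil2k^2b_j^2\log(2/\delta)\rceil$ times. Return $e^{b_j\hat\mu}$, where $\hat\mu$ is the average payoff.
- (E3) Otherwise, generate $G$ groups of $M$ samples, and return the median of the group averages. To generate one sample, let $(x,p)=\mathtt{Descend}(v,j-1)$ and take $\mathtt{Estimate}(x,j)/p$.

**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ such that* $\mathtt{Descend}(v,K)$ *makes at most $k^{C_0K}$ plays, for all $K\ge1$.*

*Proof.* One sample in (E3) makes at most $k^2$ calls at level $j-1$ and one call at a leaf. By induction, a call to `Estimate` at level $j$ executes (E2) at most $(2k^2MG)^j$ times. Each execution makes at most $4^jk^{O(1)}$ plays, because $b_j\le2^j$. Finally, $M$ and $G$ are $k^{O(1)}$, and `Descend` makes at most $k^2$ calls. ∎

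Let $K_{\max}=\lfloor\log T/(2C_0\log k)\rfloor$. The algorithm `TaxonomyAnneal` has two steps.

- (S1) For each $\alpha\in\{1,2^{-1},\dots,2^{-K_{\max}}\}$ and each $K\in\{1,\dots,K_{\max}\}$, run $\mathtt{Descend}(\mathrm{root},K)$ independently $\lceil\log_2T\rceil$ times. Call the returned arms *candidates*.
- (S2) Run UCB1 [3] on the candidates for the remaining rounds.

The algorithm stops when the horizon is reached. If $K_{\max}=0$, it plays arbitrarily.

**Implementation details.** The algorithm reads $k$ off the tree, as the maximum of the depth, the degree and 3. This suffices, since (2) only weakens as $k$ grows. Apart from this, it needs only the children of a given node and the number of leaves below it. Step (S1) stores only the recursion stack and the candidates, so the tree can be represented implicitly.

## 4 Analysis: proof of Theorem 2.5

Fix $d$ and $\rho$ as in the theorem. Say that a pair $(\alpha,K)$ is *admissible* if
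$$d\alpha^2\le\log k\qquad\text{and}\qquad2\rho\,b_K\le1.$$

**Definition 4.1.** A call to $\mathtt{Estimate}(v,j)$ is *clean* if it returns $Z_v(b_j)$ up to a factor of $e^{\pm1/k}$. If $v$ is a leaf, we require a factor of $e^{\pm1/(2k)}$.

For the analysis, define the *corrected* version of a procedure by replacing the output of each unclean call that it makes directly with the true value. The two versions coincide unless one of these calls is unclean.

**Lemma 4.2.** *Let $(x,p)$ be the output of the corrected* $\mathtt{Descend}(v,j)$*, and let $Q=Q_{v,b_j}$. Then $p\ge e^{-2}Q(x)$. Moreover, for each $x_0\in X(v)$,*
$$\Pr[x=x_0]\le e^2Q(x_0)\qquad\text{and}\qquad\mathbb E\big[\mathbf 1_{\{x=x_0\}}/p\big]=1.$$

*Proof.* Whatever the corrected estimates are, the probability of moving from a node $u$ to its child $u'$ is $Z_{u'}(b_j)/Z_u(b_j)$ up to a factor of $e^{\pm2/k}$. Along a path to a leaf these ratios multiply to its probability under $Q$. A path has at most $k$ edges, which gives both inequalities.

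For the identity, consider a move on the path to $x_0$. Given the past and the current estimates, the indicator of this move divided by its probability has expectation 1. Multiply along the path. ∎

The next lemma is the main step. It shows that errors do not accumulate across levels: the errors at level $j-1$ affect the variance at level $j$, and the importance weights remove their effect on the mean.

**Lemma 4.3.** *If $(\alpha,K)$ is admissible, then each call to* $\mathtt{Estimate}(v,j)$ *with $j\le K$ is clean with probability at least $1-\delta$.*

*Proof.* Case (E1) is exact, and case (E2) follows from Hoeffding's inequality. For case (E3) we use induction on $j$. Write $b=b_{j-1}$, $b'=b_j$ and $Z=Z_v$.

Let $(x,p)$ be the output of the corrected $\mathtt{Descend}(v,j-1)$, and let $w=e^{b'\mu(x)}/p$. By Lemma 4.2,
$$\mathbb E[w]=Z(b'),\qquad\mathbb E[w^2]\le\sum_{x_0\in X(v)}\frac{e^2\,e^{2b'\mu(x_0)}}{Q_{v,b}(x_0)}=e^2\,Z(b)\,Z(2b'-b).$$
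Since $\mu$ takes values in $[0,1]$, we have $Z(2b'-b)\le e^2Z(b+2\alpha b)$ and $Z(b')\ge Z(b+\alpha b)$. Therefore
$$\frac{\mathbb E[w^2]}{\mathbb E[w]^2}\le e^4\,\frac{Z(b)\,Z(b+2\alpha b)}{Z(b+\alpha b)^2}\le e^4\,e^{d\alpha^2}\le e^4k.\tag{3}$$
The middle inequality is trivial if $b=0$. Otherwise, the logarithm of the middle fraction is a second difference of $\log Z$. It equals $(\alpha b)^2\,\mathrm{Var}_{v,s}[\mu]$ for some $s\in[b,b+2\alpha b]$. As $s\le2b_K$, condition (1) applies and bounds it by $d\alpha^2$.

Now consider one corrected group. By (3) and Chebyshev's inequality, with probability at least $7/8$ the average of its $M$ values of $w$ is $(1\pm\frac1{4k})Z(b')$. Each corrected sample equals its $w$ up to a factor of $e^{\pm1/(2k)}$. On this event, the group average is $Z(b')$ up to a factor of $e^{\pm1/k}$.

The group makes at most $2Mk^2$ calls, each either at level $j-1$ or at a leaf. So it differs from its corrected version with probability at most $2Mk^2\delta=1/8$. Hence each actual group average is accurate with probability at least $3/4$, independently of the other groups. By Hoeffding's inequality, the median is inaccurate with probability at most $e^{-G/8}\le\delta$. ∎

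**Lemma 4.4.** *If $(\alpha,K)$ is admissible and $K\ge1$, then with probability at least $1/2$ the arm $x$ returned by* $\mathtt{Descend}(\mathrm{root},K)$ *satisfies $\Delta(x)\le30\,d/b_K$.*

*Proof.* For the corrected version, Lemma 4.2 and (1) give $\mathbb E[\Delta(x)]\le e^2d/b_K$. By Markov's inequality, $\Delta(x)\le30\,d/b_K$ with probability at least $3/4$. By Lemma 4.3, the two versions differ with probability at most $k^2\delta\le1/4$. ∎

**Proof of Theorem 2.5.** Note that $D\ge\log k\ge1$. We may assume that $\rho\le1/2$ and $\log T\ge4C_0D$, since otherwise (2) is trivial. Then $K_{\max}\ge\log T/(4C_0\log k)\ge1$.

Let $\alpha$ be the largest power of 2 that does not exceed $\sqrt{\log k/d}=(\log k)/D$. Then
$$d\alpha\le D\qquad\text{and}\qquad\alpha K_{\max}\ge\frac{\log T}{8C_0D}\ge\frac12.$$
In particular $\alpha\ge2^{-K_{\max}}$, so step (S1) tries this $\alpha$. Let $K$ be the largest integer in $[1,K_{\max}]$ with $2\rho b_K\le1$. It exists because $b_1=1$, and the pair $(\alpha,K)$ is admissible.

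If $K<K_{\max}$, then $1<2\rho b_{K+1}\le6\rho b_K$, so $d/b_K\le6d\rho$. If $K=K_{\max}$, then $1+\alpha\ge2^\alpha$ gives
$$b_K\ge\frac{2^{\alpha K}-1}{\alpha}\ge\frac{2^{\alpha K}}{4\alpha},\qquad\text{so}\qquad\frac d{b_K}\le4D\;T^{-c_0/D},\quad c_0=\frac{\log2}{8C_0}.$$
By Lemma 4.4, with probability at least $1-1/T$ some candidate has $\Delta(x)=O(D\,T^{-c_0/D}+d\rho)$.

Step (S1) consists of $O(\log^3T)$ runs, each with at most $\sqrt T$ plays by Lemma 3.1. On $O(\log^3T)$ arms, UCB1 has regret $O(\sqrt T\log^2T)$ relative to the best of them. Both contributions are $O(T^{3/4})$, which is $O(T^{1-c_0/D})$. ∎

## 5 Bounding the annealing dimension

**Lemma 5.1.** *A convex instance with dimension $n$ and resolution $\rho$ has $\mathtt{AnnDim}(\mathcal I,\rho)\le60n$.*

*Proof.* Fix a node $v$, and let $B=\mathtt{cell}(v)$ and $\psi(b)=\log\int_Be^{bf}$. We recall the variance bound for log-concave densities, following [11]. A change of variables gives
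$$\psi(b)+n\log b=\log\int_{bB}e^{b f(y/b)}\,dy.$$
The function $bf(y/b)$ is jointly concave on the convex cone $\{(b,y):b>0,\ y\in bB\}$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so the left side is concave in $b$. That is, $\psi''(b)\le n/b^2$.

Let $Y$ have density proportional to $e^{bf}$ on $B$. We have shown that $\mathrm{Var}[f(Y)]\le n/b^2$. Integrating over $[b,\infty)$ gives $\operatorname{ess\,sup}_Bf-\mathbb E[f(Y)]\le n/b$.

Let $\xi$ be the arm whose cell contains $Y$, and suppose $b\rho\le1$. By Definition 1.1, $|\mu(\xi)-f(Y)|\le1/b$ and $Q_{v,b}(x)\le2e^2\Pr[\xi=x]$ for all $x$. Hence
$$\mathrm{Var}_{v,b}[\mu]\le2e^2\,\mathbb E\big[(\mu(\xi)-\mathbb Ef(Y))^2\big]\le2e^2(\sqrt n+1)^2/b^2,$$
$$\max_{X(v)}\mu-\mathbb E_{v,b}[\mu]\le2e^2\,\mathbb E\big[\max_{X(v)}\mu-\mu(\xi)\big]\le2e^2(n+2)/b.$$
Both numerators are at most $60n$. ∎

**Proof of Corollary 2.6.** We use two published results.

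- If $\mu$ is a valuated matroid and $b\ge0$, then the polynomial $\sum_Ae^{b\mu(A)}\prod_{i\in A}w_i$ is strongly log-concave [6, Theorems 2.30 and 3.14].
- If a distribution on $r$-sets has a strongly log-concave generating polynomial, then its down-up walk has spectral gap at least $1/r$ [2, Theorem 1.1]. This walk deletes a uniformly random element and resamples the set conditionally on what remains.

Requiring or forbidding items preserves the exchange property, so both results apply to every $Q_{v,b}$. Let $A\sim Q_{v,b}$, and let $A'$ be $A$ with a uniformly random element deleted. The spectral gap gives
$$\mathrm{Var}[b\mu(A)]\le r\;\mathbb E\big[\mathrm{Var}[b\mu(A)\mid A']\big].$$

Given $A'$, the set $A$ takes at most $N$ values. If $\pi$ is its conditional law, then $b\mu(A)$ equals $\log\pi(A)$ plus a constant. We have $\Pr[-\log\pi(A)>\log N+s\mid A']\le e^{-s}$ for all $s\ge0$, so the conditional variance is at most $(\log N+2)^2$.

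Thus $\mathtt{AnnDim}(\mathcal I,0)\le r(\log N+2)^2$. The depth is at most $N$, and Theorem 2.5 applies with $k=N$. ∎

## 6 Lower bound: proof of Theorem 2.2

The body will be a truncated cone, with the best payoff at its narrow end. At each of $J$ stages, the current cell is narrowed and then split into $g$ pieces that look identical away from this end. One piece contains the end. The other pieces stop so early that they reveal nothing about the choices made higher in the tree. So an algorithm can test a choice only by getting all the choices below it right.

Let $m=n-1$, so that $m\ge9\log g$ and $m\ge8$. Define
$$\lambda=3\sqrt{\frac{\log g}{m}}\le1,\qquad\sigma=\frac{2+\lambda}{2+2\lambda},\qquad t=g^{-1/m},$$
$$J=\Big\lceil\frac{2\log(2T)}{\log g}\Big\rceil,\qquad a_i=\tfrac14(1+\lambda)^{i-J}\quad(0\le i\le J).$$
We write points as $(y,z)\in[0,1]\times\mathbb R^m$ and take $f(y,z)=1-y$. Let $|z|=z_1+\dots+z_m$, and let $\Sigma=\{z\ge0:|z|\le1\}$ be the simplex with vertices $0,e_1,\dots,e_m$. Put
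$$S_i=\{(y,z):z\in(y+a_i)\Sigma\}.$$
The cell of the root is $S_0$.

### 6.1 The instances

**Cutting the simplex.** Let $P_0=t\Sigma$. Divide the edge $[e_1,e_2]$ into $g-1$ equal segments, and join each segment to the other vertices of $\Sigma$. Let $P_1,\dots,P_{g-1}$ be the intersections of the resulting simplices with $\{|z|\ge t\}$. Since $t^m=1/g$, the convex sets $P_0,\dots,P_{g-1}$ partition $\Sigma$ into parts of equal volume.

Next, cut each $P_l$ into simplices $P_{l,1},\dots,P_{l,m}$, so that the volume of $P_{l,j}$ is proportional to $t^j$ and every union $P_{l,j}\cup\dots\cup P_{l,m}$ is convex.

- For $l=0$, divide the edge $[te_1,te_2]$ in these proportions, and join each segment to the other vertices of $P_0$. Every $P_{0,j}$ has $0$ as a vertex.
- For $l\ge1$, write $P_l=\mathrm{conv}(0,w_1,\dots,w_m)\cap\{|z|\ge t\}$, where each $|w_j|=1$. Replace the vertices $w_j$ by $tw_j$ one at a time. The $j$-th replacement removes the simplex $P_{l,j}=\mathrm{conv}(tw_1,\dots,tw_j,w_j,\dots,w_m)$, whose volume is proportional to $t^j$, and leaves a convex set.

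The ratio $\mathrm{vol}(P_{l,j})/\mathrm{vol}(\Sigma)$ does not depend on $l$, and is at least $1/(mg^2)$.

**The upper part of the tree.** The root is a *core node* of rank 0. For $1\le i\le J$, each core node of rank $i-1$ has two children: a *waste node*, and a *choice node* of stage $i$. The choice node has $g$ children. Below each of them, a chain of $m-1$ binary splits separates $m$ core nodes of rank $i$, one at a time. Waste nodes and core nodes of rank $J$ are called *terminal*.

At each choice node, the $g$ outgoing edges receive the labels $0,\dots,g-1$ in an independent, uniformly random order. This is the only randomness in the instance. An edge with label 0 is *right*, and the other labelled edges are *wrong*.

**The cells.** A *chart* is an affine coordinate system $(y,z)$ whose first coordinate is the original $y$. Each core node $u$ of rank $i$ will have a chart in which
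$$S_i\cap\{y\ge a_i\}\subset\mathtt{cell}(u)\subset S_i.\tag{4}$$
This holds at the root. Now let $u$ have rank $i-1$, and work in its chart. For a convex set $P\subset\Sigma$, define the convex set
$$\mathtt{cone}(P)=\{(y,z):z\in\sigma(y+a_i)P\}.$$

The waste node receives $\mathtt{cell}(u)\cap\{|z|\ge\sigma(y+a_i)\}$. Every other node down to rank $i$ receives $\mathtt{cell}(u)\cap\mathtt{cone}(P)$. Here $P=\Sigma$ for the choice node, and $P=P_l$ for its child with label $l$. Below this child, $P=P_{l,j}$ for the $j$-th core node, and $P$ is the corresponding union for a node of the chain.

Our choice of $\sigma$ gives
$$(y+a_{i-1})-\sigma(y+a_i)=(1-\sigma)(y-a_i).\tag{5}$$
By (4) and (5), $\mathtt{cell}(u)$ contains $\mathtt{cone}(\Sigma)\cap\{y\ge a_i\}$.

For each $l$ and $j$, fix a representation $P_{l,j}=q+A\Sigma$ with a vector $q$ and a matrix $A$, taking $q=0$ if $l=0$. The substitution $z=\sigma((y+a_i)q+Az')$ maps $\mathtt{cone}(P_{l,j})$ to $S_i$. It defines the chart of the corresponding core node, and (4) holds in this chart. Its Jacobian is $\sigma^m\,\mathrm{vol}(P_{l,j})/\mathrm{vol}(\Sigma)$, which does not depend on the label.

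**Lemma 6.1.** *Let $u$ be a core node of rank $i-1$. In its chart:*

(a) *the waste node has cell $S_{i-1}\cap\{|z|\ge\sigma(y+a_i)\}$, which lies in $\{y\ge a_i\}$;*

(b) *the child of the choice node with label $l\ge1$ has cell $S_{i-1}\cap\mathtt{cone}(P_l)$, which lies in $\{y\ge a_{i-1}\}$.*

*Proof.* By (4), $\mathtt{cell}(u)$ lies in $S_{i-1}$ and agrees with it on $\{y\ge a_{i-1}\}$. So it suffices to prove the bounds on $y$ for the two stated sets. For (a), this follows from (5).

For (b), note that
$$t\ge1-\frac{\log g}{m}=1-\frac{\lambda^2}{9}\ge1-\frac{\lambda^2}{(2+\lambda)^2}=\frac{4(1+\lambda)}{(2+\lambda)^2}.$$
A point of $S_{i-1}\cap\mathtt{cone}(P_l)$ satisfies $t\sigma(y+a_i)\le|z|\le y+a_{i-1}$. Hence
$$\frac{y+a_{i-1}}{y+a_i}\ge t\sigma\ge\frac2{2+\lambda}.$$
The left side is strictly increasing in $y$, and equals the right side at $y=a_{i-1}$. ∎

**The arms.** The number of leaves below a node must not reveal the labels. For this purpose we give each terminal node $u$ a *nominal volume* $V_u$. For a waste node, it is the volume of its cell. For a core node of rank $J$, it is the volume of the set that equals $S_J$ in its chart.

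By Lemma 6.1(a) and the formula for the Jacobians, $V_u$ does not depend on the labels. The part of $S_J$ with $y\le a_J$ has at most a $(2/5)^n$ fraction of its volume. So by (4), the true volume of each terminal cell lies in $[\frac34V_u,V_u]$.

Let $V_0=\frac12\rho^n\min_uV_u$. Cut each terminal cell, by hyperplanes of constant $y$, into $N_u=\lceil V_u/V_0\rceil$ slabs of equal volume. These slabs are the arms. Place them below $u$ in a balanced binary tree, in order of increasing $y$. Let $\mu(x)$ be the maximum of $f$ on the slab $x$.

**Lemma 6.2.** *The taxonomy does not depend on the labels. It has degree $g$ and depth $O(n\log(T/\rho))$. For every labelling, the instance is convex with dimension $n$ and resolution $\rho$.*

*Proof.* The first claim holds because the numbers $N_u$ do not depend on the labels. All cells are convex by construction. Since $V_u/V_0\ge2$, each arm has volume between $V_0/2$ and $V_0$.

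A slab of thickness $h$ in a terminal cell contains a homothetic copy of that cell with ratio $h$, because the cell is convex and has thickness at most 1. So $h^n\le1/N_u\le\rho^n$, which gives the resolution.

The upper part of the tree has depth at most $nJ=O(n\log T)$. It remains to bound $\log N_u$. Each Jacobian lies in $[e^{-O(n)},1]$, since $\sigma\ge3/4$ and $g\le e^n$. The set $S_J$ has volume $e^{\pm O(n)}/m!$. The same holds for the set in Lemma 6.1(a), because the right side of (5) is at least $\lambda/16$ for $y\ge1/2$, and $\lambda\ge1/\sqrt n$. Thus any two nominal volumes are within a factor of $e^{O(nJ)}$, and $\log N_u=O(nJ+n\log(1/\rho))$. ∎

### 6.2 What an algorithm can learn

Call a core node of rank $J$ *winning* if all $J$ labelled edges above it are right. The cell of a winning node contains the origin, so $\max_X\mu=1$. By Lemma 6.1, every arm that is not below a winning node has $\Delta(x)\ge a_0$.

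We give the algorithm some extra information. Suppose it plays an arm below a core node of rank $J$, and the labelled edges above this node are $\eta_1,\dots,\eta_J$, from top to bottom. We *expose* the labels of $\eta_J,\eta_{J-1},\dots$ in this order, stopping after the first wrong one. Playing an arm below a waste node exposes nothing.

The exposed labels determine the expected payoff of the played arm. Indeed, this payoff depends only on the position of the slab and on the distribution of $y$ in the terminal cell, and this distribution is the same in every chart. For a waste node it is fixed, by Lemma 6.1(a). If the lowest wrong edge is $\eta_i$, then by Lemma 6.1(b) it is determined by the labels of $\eta_i,\dots,\eta_J$. If there is no wrong edge, all labels on the path are exposed.

Thus the algorithm can be simulated from the exposed labels alone. Given the history, the labellings of the choice nodes remain independent and uniform, subject to the labels exposed so far.

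**Lemma 6.3.** *In $T$ rounds, the algorithm plays an arm below a winning node with probability at most $T\,(2/(g+1))^J$.*

*Proof.* Let $E_i$ be the number of distinct edges of stage $i$ that are exposed. Let $F_i$ be the number of choice nodes of stage $i$ whose right edge is exposed. Clearly $E_J\le T$. For $i<J$, an edge of stage $i$ is exposed only after a right edge of stage $i+1$ below it, so $E_i\le F_{i+1}$.

Give a choice node potential 1 if its right edge is exposed. Otherwise, give it potential $s/(g+1)$, where $s$ is the number of its exposed edges. In the latter case, a newly exposed edge is right with conditional probability $1/(g-s)$. The expected increase of the potential is then
$$\frac1{g+1}+\frac1{g-s}\Big(1-\frac{s+1}{g+1}\Big)=\frac2{g+1}.$$
Summing over the exposures at stage $i$ gives $\mathbb E[F_i]\le\frac2{g+1}\,\mathbb E[E_i]$. Therefore $\mathbb E[F_1]\le T(2/(g+1))^J$. Playing below a winning node implies $F_1=1$. ∎

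**Proof of Theorem 2.2.** Since $(g+1)/2\ge\sqrt g$, the probability in Lemma 6.3 is at most $Tg^{-J/2}\le1/2$. So the regret, averaged over the labellings, is at least
$$a_0T/2\ge e^{-\lambda J}\,T/8.$$
Using $m\ge9\log g$ and $n/m\le9/8$, we have
$$\lambda J\le1+\frac{6\log(2T)}{\sqrt{m\log g}}\le3+\frac{7\log T}{\sqrt{n\log g}}.$$
As $8e^3<200$, some labelling gives the claimed regret. By Lemma 6.2, it defines an instance of the required kind. ∎

## 7 Conclusions

We have shown that a taxonomy lets an algorithm use convexity that it cannot see, and we have measured how much of the benefit survives. For concave payoffs on a fine, evenly populated convex partition, in the range of Corollary 2.3, the regret exponent is governed by $\sqrt{n\log k}$. The upper bound needs neither small covering numbers nor good quality.

Several questions remain. For binary trees of depth $\mathrm{poly}(n)$, our bounds place the effective dimension between $\sqrt n$ and $\sqrt{n\log n}$, up to constants, and we have not closed this gap. We have made no attempt to optimize the constants, which are too large for the algorithm to be practical as stated. It would also be useful to require (1) only for typical subtrees, and to have a single algorithm that achieves the better of our bound and the zooming bound.
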